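# ELLIPTIC ZONOID REGIONS OF NONELLIPTICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

> The zonoid trimmed regions of an elliptical distribution are concentric, homothetic ellipsoids. We ask how far this can be reversed. In the plane we construct distributions with smooth, compactly supported densities whose zonoid regions of all levels $\alpha<1$ are concentric ellipses, and pass through any prescribed finite sequence of eccentricities and orientations. The ellipses have to turn: in every dimension, if second moments are finite, ellipsoidal regions with common axes are homothetic. Finally, a distribution on an open convex set, with a positive density and finite second moments, is elliptical if each of its zonoid regions is one of its quantile regions. In the last two results, no moment of order less than two suffices.

*Key words and phrases.* Zonoid regions, data depth, elliptical distribution, Radon transform, band-limited function.

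**1. Introduction.** Trimmed regions are meant to display the shape of a distribution. Koshevoy and Mosler (1997) introduced the zonoid regions
$$D_\alpha(\mu)=\Big\{\int x\,g(x)\,d\mu(x):\ 0\le g\le 1/\alpha,\ \int g\,d\mu=1\Big\},\qquad 0<\alpha\le1,$$
of a distribution $\mu$ with finite mean. The region $D_0(\mu)$ is the closure of their union. They proved that these regions determine $\mu$. In their Section 6 they showed that the regions of a normal law are ellipsoids, parallel both to the Mahalanobis regions and to the quantile regions of Massé and Theodorescu (1994). Elliptical laws in general have ellipsoidal zonoid regions; see Mosler (2002).

Suppose, conversely, that all zonoid regions of $\mu$ are concentric ellipsoids. Must $\mu$ be elliptical? If not, must the ellipsoids at least have comparable shapes?

The closest earlier work known to us concerns a single level. For the uniform distribution on a convex body, the zonoid regions are the Ulam floating bodies of Huang, Slomka and Werner (2019). Such a region is a ball when the body floats in equilibrium in every position; see also Florentin, Schütt, Werner and Zhang (2020). Auerbach (1938), in the plane, and Ryabogin (2022), in higher dimensions, found bodies other than balls for which $D_{1/2}$ is a ball. Here the distribution is arbitrary, but every level is constrained.

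DEFINITION 1.1. Let $e_\theta=(\cos\theta,\sin\theta)$. The support function of a nondegenerate ellipse can be written uniquely as
$$\langle c,e_\theta\rangle+\kappa\,|1+we^{2i\theta}|,\qquad c\in\mathbb R^2,\quad \kappa>0,\quad w\in\mathbb C,\ |w|<1 .$$
We call $w$ the *shape* of the ellipse.

The axis ratio is $(1+|w|)/(1-|w|)$, and the argument of $w$ fixes the orientation. Two ellipses are homothetic if and only if they have the same shape.

One might expect rigidity for compactly supported laws. Every moment of $\langle p,X\rangle$ is a polynomial in $p$, and this imposes a doubly infinite system of nonlinear equations on the two functions $\kappa(\alpha)$ and $w(\alpha)$. Our main result is that, in the plane, both questions nevertheless have a negative answer. Any finite sequence of shapes occurs among the regions of a smooth, compactly supported density whose regions are all concentric ellipses and whose Mahalanobis regions are discs (Theorem 2.1 and Corollary 2.1).

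Two positive results show what the examples must look like. With bounded support, a nonconstant curve of shapes has to separate the plane. In $\mathbb R^d$, with finite second moments, ellipsoidal regions with common axes are homothetic (Theorem 7.1). Further, for a positive density on an open convex set with finite second moments, coincidence with the quantile regions does force ellipticity (Theorem 8.1). The order two of the moments is sharp in both theorems. We leave open whether, for $d\ge3$ and finite second moments, the regions can be nonhomothetic ellipsoids.

Section 2 states the main theorem. Section 3 solves the moment equations by confining the shape to a band of positive frequencies. Section 4 shows that the resulting density is positive if the shape changes slowly, and Section 5 reconciles these two requirements. Section 6 completes the construction. Sections 7 and 8 contain the positive results.

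Some notation: $q_p(\beta)$ is the $(1-\beta)$-quantile of $\langle p,X\rangle$ when $X$ has law $\mu$, and $h_C$ is the support function of $C$. For $0<\alpha<1$,
$$\alpha\,h_{D_\alpha(\mu)}(p)=\int_0^\alpha q_p(\beta)\,d\beta=\min_{t\in\mathbb R}\Big\{\alpha t+\int(\langle p,x\rangle-t)_+\,d\mu(x)\Big\},\tag{1.1}$$
with the minimum attained at $t=q_p(\alpha)$. Ellipses and ellipsoids are nondegenerate, and smooth means $C^\infty$. The Schwartz space on $\mathbb R$ is $\mathscr S$. The *spectrum* of a function of polynomial growth is the support of its Fourier transform, with $e^{i\xi\tau}$ having spectrum $\{\xi\}$.

**2. Regions of prescribed shapes.**

THEOREM 2.1. *Let $W\in\mathscr S$ have spectrum in $[5,6]$, and let $\sup|W|<1$. There are a distribution $\mu$ on $\mathbb R^2$ and an increasing homeomorphism $\tau\mapsto\alpha(\tau)$ of $\mathbb R$ onto a subinterval of $(0,\frac12)$ with the following properties.*

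(i) *$\mu$ has an even, smooth density with compact support. Its covariance matrix is a multiple of the identity.*

(ii) *Every $D_\alpha(\mu)$, $0\le\alpha<1$, is an ellipse centered at the origin.*

(iii) *The regions of levels $\alpha(\tau)$ and $1-\alpha(\tau)$ have shape $W(\tau)$. The remaining ellipses are discs.*

COROLLARY 2.1. *Given shapes $w_1,\dots,w_n$, there are a distribution $\mu$ satisfying* (i) *and* (ii) *and levels $\alpha_1<\dots<\alpha_n<\frac12$ such that $D_{\alpha_j}(\mu)$ has shape $w_j$ for each $j$.*

PROOF. Take $V\in\mathscr S$ with $V(0)=1$ whose Fourier transform is nonnegative and supported in $[5,6]$. Then $|V|\le1$. As $L\to\infty$, the matrix $(V(jL-kL))_{j,k\le n}$ tends to the identity. So for large $L$ there is a function $W(\tau)=\sum_k c_kV(\tau-kL)$ with $W(jL)=w_j$. Moreover $c_k\to w_k$, and hence $\sup|W|\to\max|w_j|<1$. Apply the theorem. □

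We first build a measure of infinite mass, by deforming the density $|x|^{-7/2}$, and truncate it at the end. Accordingly, $\alpha$ ranges over $(0,\infty)$ until Section 6. We write $\alpha=e^{3s}$.

DEFINITION 2.1. Let $u:\mathbb R\to(-1,\infty)$ and $w:\mathbb R\to\{|z|<1\}$ be smooth with compact support. Put
$$G(s,\theta)=(1+u(s))\,|1+w(s)e^{2i\theta}|,\qquad H=e^sG,\qquad q=\frac{\partial H}{\partial\alpha}=\frac{e^{-2s}}3\,(G+G_s).$$
The pair $(u,w)$ is a *profile* if $\partial q/\partial\alpha<0$, that is, if
$$G_{ss}-G_s-2G<0.\tag{2.1}$$

For a profile, $q(\cdot,\theta)$ is a decreasing diffeomorphism of $(0,\infty)$. For $t\ne0$ define
$$R(\theta,t)=\max_{\alpha>0}\{H(\alpha,\theta)-\alpha|t|\},\qquad g=\partial_t^2R .$$
At $t=q(\alpha,\theta)$ we have
$$R=H-\alpha q,\qquad \partial_tR=-\alpha,\qquad g\,dt=-d\alpha.\tag{2.2}$$

The subscript $0$ refers to the profile $u=w=0$. Thus $q_0=\alpha^{-2/3}/3$, $R_0=\frac23(3|t|)^{-1/2}$, and $g_0$ is a multiple of $|t|^{-5/2}$. We fix the positive multiple $f_0$ of $|x|^{-7/2}$ whose integral over each line $\langle x,e_\theta\rangle=t$ is $g_0(t)$.

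**3. The moment equations.** We use the Paley–Wiener theorem for the Radon transform [Helgason (1980), Chapter I]. Let $\gamma(\theta,t)$ be smooth with compact support, and let $\gamma(\theta+\pi,-t)=\gamma(\theta,t)$. Suppose that $\int t^j\gamma(\theta,t)\,dt$ is a homogeneous polynomial of degree $j$ in $e_\theta$ for every $j\ge0$. Then $\gamma$ gives the line integrals of a unique smooth, compactly supported function on $\mathbb R^2$.

Call a profile *balanced* if
$$\int_0^\infty\!\!\int_0^{2\pi}q(\alpha,\theta)^{2k}e^{-2il\theta}\,d\theta\,d\alpha=0\qquad\text{for all integers } l\ge k\ge1.\tag{3.1}$$
The inner integral vanishes outside the support of $w$.

LEMMA 3.1. *For a balanced profile there is a real, even, smooth function $f_*$ with compact support whose line integrals are $g-g_0$. The integral $\int\langle x,e_\theta\rangle^2f_*(x)\,dx$ does not depend on $\theta$, and $f=f_0+f_*$ satisfies*
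$$\int(\langle x,e_\theta\rangle-|t|)_+\,f(x)\,dx=R(\theta,t),\qquad t\neq0.\tag{3.2}$$

PROOF. The function $g-g_0$ is smooth, even in $t$ and $\pi$-periodic in $\theta$. It vanishes for small and for large $|t|$. Its odd moments are zero, and (2.2) gives
$$\int t^{2k}(g-g_0)\,dt=2\int_0^\infty(q^{2k}-q_0^{2k})\,d\alpha .$$
This is zero for $k=0$. For $k\ge1$ it is, by (3.1), a combination of the functions $e^{2il\theta}$ with $|l|<k$. It is therefore a homogeneous polynomial of degree $2k$ in $e_\theta$, and it is constant for $k=1$.

So $f_*$ exists, and by uniqueness it is real and even. Since $R$ and $\partial_tR$ vanish at infinity, two integrations of $g$ give (3.2). □

We call $f$ the *density* of the balanced profile, although it need not be positive. The next lemma solves all the equations (3.1) at once.

LEMMA 3.2. *Let $(u,w)$ be a profile. Let $\tau\mapsto s(\tau)$ be an increasing diffeomorphism of $\mathbb R$ onto a bounded interval outside which $w$ vanishes. Put*
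$$W=w(s(\tau)),\qquad K=e^{s(\tau)}\big(1+u(s(\tau))\big),\qquad T=\Big(\frac{d}{d\tau}e^{3s(\tau)}\Big)^{-1}.$$
*Suppose that $W\in\mathscr S$ has spectrum in $[5,6]$, and that $K$ and $T$ have polynomial growth and spectrum in $[-1,1]$. Then the profile is balanced.*

PROOF. Write $z=e^{2i\theta}$, $A=1+Wz$ and $B=1+\overline W/z$, so that $H=K\sqrt{AB}$. Then $q^{2k}\,d\alpha=T^{2k-1}(\partial_\tau H)^{2k}\,d\tau$, and
$$\begin{aligned}(\partial_\tau H)^{2k}&=(AB)^k\Big(K'+\frac{KW'z}{2A}+\frac{K\overline W'}{2zB}\Big)^{2k}\\&=\sum_{a+b\le2k}c_{ab}\,(K')^{2k-a-b}K^{a+b}\,\big[(W'z)^aA^{k-a}\big]\,\big[(\overline W'/z)^bB^{k-b}\big]\end{aligned}\tag{3.3}$$
with numerical coefficients $c_{ab}$. Since $|W|<1$, the first bracket is a power series in $z$ and the second is a power series in $1/z$.

If $b>k$, then $a<k$ and the first bracket is a polynomial of degree at most $k$. Such a term contains only negative powers of $z$. If $b\le k$, the second bracket is a polynomial of degree at most $k$ in $1/z$.

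Hence, for $l\ge k$, the coefficient of $z^l$ in $T^{2k-1}(\partial_\tau H)^{2k}$ is a finite linear combination of products. Each product has, for some $n\le k$, exactly $n$ factors $\overline W$ or $\overline W'$, exactly $n+l$ factors $W$ or $W'$, and $4k-1$ factors $T$, $K$ or $K'$. It belongs to $\mathscr S$, and every point of its spectrum is at least
$$5(n+l)-6n-(4k-1)\ge 5(l-k)+1>0 .$$
Its integral over $\mathbb R$ is therefore zero. This proves (3.1). □

**4. Positivity.** Call a sequence of pairs $(u_n,w_n)$ *slow* if $\sup_n\sup|w_n|<1$, if $u_n\to0$ uniformly, and if each derivative of positive order of $u_n$ and of $w_n$ tends to zero uniformly. The supports may grow without bound. All but finitely many members of a slow sequence satisfy (2.1).

LEMMA 4.1. *The densities $f_n$ of a slow sequence of balanced profiles are positive on $\mathbb R^2\setminus\{0\}$ for all large $n$.*

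PROOF. Suppose that $f_n(x_n)\le0$ along a subsequence.

*Step 1: a limit.* Replacing $(u(s),w(s))$ by $(u(s+a),w(s+a))$ preserves (3.1). It replaces $R(\theta,t)$ by $e^{-a}R(\theta,e^{-2a}t)$, and $f(x)$ by $e^{-7a}f(e^{-2a}x)$. We may therefore assume that $|x_n|=1$, $x_n\to x_\infty$ and $w_n(0)\to w_\infty$.

Then $G_n\to G_\infty=|1+w_\infty e^{2i\theta}|$ locally uniformly with all derivatives. The $G_n$ are bounded away from zero, and each of their derivatives is bounded uniformly in $n$.

Take a linear map that sends the unit disc to the ellipse with support function $G_\infty$. Let $f_\infty>0$ be the density of the image of $f_0\,dx$ under this map. It satisfies (3.2) with $R_\infty=\max_\alpha\{\alpha^{1/3}G_\infty-\alpha|t|\}$.

By (2.2), the function $R$ is given parametrically by
$$\log(3|t|)=-2s+\log(G+G_s),\qquad |t|^{1/2}R=3^{-3/2}(G+G_s)^{1/2}(2G-G_s).$$
The $s$-derivative of the first expression tends uniformly to $-2$. Regard $|t|^{1/2}R_n$ as a function of $(\theta,\log|t|)$. By the inverse function theorem, it and each of its derivatives are bounded uniformly in $n$, and converge locally uniformly to those of $|t|^{1/2}R_\infty$.

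*Step 2: averaging.* Put $U_n(x)=\int_0^{2\pi}R_n(\theta,\langle x,e_\theta\rangle)\,d\theta$. In polar coordinates,
$$U_n(re_\phi)=\int_0^{2\pi}R_n(\phi+\omega,\,r\cos\omega)\,d\omega .$$
The operators $\partial_\phi$ and $r\partial_r$ act on the integrand as $\partial_\theta$ and $t\partial_t$, and $|\cos\omega|^{-1/2}$ is integrable. So $0\le U_n\le C|x|^{-1/2}$, and $U_n\to U_\infty$ with all derivatives, locally uniformly off the origin.

*Step 3: inversion.* We have $2(|a|-|t|)_+=|t+a|+|t-a|-2|t|$ and $\int_0^{2\pi}|\langle x,e_\theta\rangle|\,d\theta=4|x|$. As $f_n$ is even, (3.2) gives
$$U_n(x)=\int\big(|x+y|+|x-y|-2|x|\big)f_n(y)\,dy,\qquad n\le\infty .$$
The operator $\Lambda=(-\Delta)^{1/2}\Delta$ on $\mathbb R^2$ satisfies $\Lambda|x|=2\pi\delta_0$. Off the diagonal, its kernel is a multiple of $|x-y|^{-5}$. Testing against smooth functions with compact support in $\mathbb R^2\setminus\{0\}$, we obtain
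$$\Lambda U_n=4\pi f_n\qquad\text{off the origin}.$$
Fubini's theorem applies because the kernel in the formula for $U_n$ is nonnegative, and $f_n$ differs from a positive function by a smooth function with compact support.

Let $\chi$ be smooth, compactly supported in $\mathbb R^2\setminus\{0\}$ and equal to one near the unit circle. On that circle $\Lambda(\chi U_n)$ converges uniformly by Step 2. So does $\Lambda((1-\chi)U_n)$, by dominated convergence. Hence $f_n(x_n)\to f_\infty(x_\infty)>0$, a contradiction. □

**5. Slow balanced profiles.** Lemma 4.1 asks that $s(\tau)$ increase very fast while $W$ moves. Lemma 3.2 asks that $e^{s(\tau)}$, up to a small relative error, have only low frequencies. Both are possible because a function can have a large derivative while its harmonic extension has a small normal derivative. For an integer $J\ge1$ let
$$\psi(x)=\frac1{100}\sum_{j=0}^J2^j\arctan\frac{x}{2^j},\qquad \sigma(\tau)=N\psi(\tau/N),\quad N\ge1 .$$

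The next lemma belongs to the circle of ideas of Beurling and Malliavin (1962). The use of a subharmonic weight and a $\bar\partial$-estimate to produce band-limited functions is known; see, for instance, Cohen (2023).

We need Theorem 4.4.2 of Hörmander (1990). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|b|^2e^{-\varphi}<\infty$, then $\bar\partial v=b$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|b|^2e^{-\varphi}.$$

LEMMA 5.1. *Fix $J$. There are real functions $K_N,T_N$ of polynomial growth, with spectrum in $[-1,1]$, such that*
$$K_Ne^{-\sigma}-1\to0\quad\text{and}\quad T_N\,(e^{3\sigma})'-1\to0\qquad\text{in }\mathscr S\text{ as }N\to\infty.$$

PROOF. Write $\zeta=x+iy$. On the region $|y|\le(1+|x|)/2$, the function $\psi$ is holomorphic and bounded, and $\operatorname{Re}\psi'>0$. There we also have $1/\psi'=O((1+|x|)^2)$ and $\psi''=O((1+|x|)^{-3})$. In the variable $x=\tau/N$ we must approximate
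$$F=m\,e^{cN\psi},\qquad\text{where }(c,m)=(1,1)\text{ or }(c,m)=\big(-3,\,1/(3\psi')\big).$$
Constants in this proof may depend on $J$.

*Step 1: the weight.* The functions
$$P(\zeta)=\frac1{100}\sum_{j=0}^J2^j\arctan\frac x{2^j+|y|},\qquad B(\zeta)=\operatorname{Re}\sqrt{1+|y|-ix}$$
are Lipschitz, and harmonic off the real axis. On the axis $P=\psi$. Moreover
$$|\partial_yP|\le\frac1{100}\sum_j\min\Big(\frac{|x|}{2^j},\frac{2^j}{|x|}\Big)\le\frac1{25},\qquad|\partial_yB|\le\frac12,$$
and $\frac12(1+|x|)^{1/2}\le B\le1+|x|+|y|$.

Since $\psi'$ is real on the axis, Taylor's formula gives an $\eta\in(0,\frac12)$ such that
$$3\,|\operatorname{Re}\psi(\zeta)-\psi(x)|\le|y|/8\qquad\text{for }|y|\le\eta(1+|x|).$$
Put $\gamma=\eta/24$ and
$$\varphi=cP+|y|/2-\gamma B .$$
This function is even in $y$, harmonic off the axis, and satisfies $\partial_y\varphi(x,0+)>0$. So it is subharmonic. Where $\eta(1+|x|)/2\le|y|\le\eta(1+|x|)$, we have
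$$c\operatorname{Re}\psi-\varphi\le-|y|/4+\gamma B\le-\gamma(1+|x|).\tag{5.1}$$

*Step 2: an entire function.* Let $\chi$ be smooth with bounded gradient, equal to one for $|y|\le\eta(1+|x|)/2$ and supported in $|y|\le\eta(1+|x|)$. By (5.1), $\int|F\,\bar\partial\chi|^2e^{-2N\varphi}$ is bounded in $N$. Hörmander's theorem gives $v$ with $\bar\partial v=F\,\bar\partial\chi$ and
$$\int|v|^2e^{-2N\varphi}(1+|\zeta|^2)^{-2}\le C.\tag{5.2}$$

The function $Y=\chi F-v$ is entire. For fixed $N$, the function $\chi F$ has polynomial growth, and $\varphi\le C+|y|/2$. The mean value inequality therefore bounds $|Y|$ by a polynomial in $|\zeta|$ times $e^{N|y|/2}$. By the Paley–Wiener–Schwartz theorem, $\operatorname{Re}Y(\tau/N)$ has spectrum in $[-1,1]$. We take it as $K_N$ in the first case and as $T_N$ in the second.

*Step 3: the error.* For large $N$, the function $v$ is holomorphic on every disc of radius $1/N$ centered on the axis. The oscillation of $N\varphi$ on these discs is bounded. So (5.2) and Cauchy's estimates give
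$$|v^{(n)}(x)|\le C_nN^{n+1}(1+x^2)\,e^{cN\psi(x)-\gamma NB(x)} .$$
Also $|(1/F)^{(n)}(x)|\le C_nN^ne^{-cN\psi(x)}$. Hence
$$|(v/F)^{(n)}(x)|\le C_n'N^{n+1}(1+x^2)\,e^{-\gamma NB(x)}.$$
Since $NB(\tau/N)\ge(N+|\tau|^{1/2})/4$, the relative error $-\operatorname{Re}(v/F)(\tau/N)$ tends to zero in $\mathscr S$. □

PROPOSITION 5.1. *Let $W$ be as in Theorem 2.1. There are a balanced profile $(u,w)$ with positive density and an increasing diffeomorphism $s(\tau)$ of $\mathbb R$ onto a bounded interval such that $w(s(\tau))=W(\tau)$ and $w=0$ outside that interval.*

PROOF. For each $J$ we choose $N$, and functions $K,T$ from Lemma 5.1, in such a way that
$$r_1=Ke^{-\sigma}-1\qquad\text{and}\qquad r_2=\frac1{T\,(e^{3\sigma})'}-1$$
tend to zero in $\mathscr S$ as $J\to\infty$.

The function $\sigma$ maps $\mathbb R$ onto a bounded interval $(-L,L)$, and
$$\sigma'(\tau)=\frac1{100}\sum_{j=0}^J\frac1{1+\tau^2/(2^jN)^2}\ge\frac J{100(1+\tau^2)} .$$
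Termwise differentiation gives $|\sigma^{(n+1)}|\le C_n\sigma'$. Hence $|(1/\sigma')^{(n)}|\le C_n'(1+\tau^2)/J$, with constants independent of $J$ and $N$.

For $F\in\mathscr S$ let $F^\sharp=F\circ\sigma^{-1}$ on $(-L,L)$ and $F^\sharp=0$ elsewhere. Differentiating $F^\sharp$ amounts to applying $(1/\sigma')\,d/d\tau$ to $F$. So all derivatives of $F^\sharp$ tend to zero at $\pm L$, and $F^\sharp$ is smooth. Furthermore
$$\sup|(F^\sharp)^{(n)}|\le J^{-n}\|F\|_n,\tag{5.3}$$
where the $\|\cdot\|_n$ are continuous seminorms on $\mathscr S$ that do not depend on $J$ or $N$.

We now correct $\sigma$ so that $d\alpha/d\tau=1/T$ holds exactly. Fix a smooth function $b\ge0$, $b\not\equiv0$, supported in $(0,1)$. Put $r=r_2^\sharp+\lambda b(\cdot-L)$, with $\lambda$ chosen so that $\int e^{3v}r(v)\,dv=0$. Then $|\lambda|\le C\sup|r_2|$. Define $\Phi$ by
$$e^{3\Phi(y)}=\int_{-\infty}^y3e^{3v}(1+r(v))\,dv=e^{3y}\Big(1+\int_0^\infty3e^{-3v}r(y-v)\,dv\Big).$$
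The function $\Phi(y)-y$ has compact support. It tends to zero uniformly with each derivative as $J\to\infty$, so $\Phi$ is a diffeomorphism for large $J$. Define $(u,w)$ by
$$w(\Phi(y))=W^\sharp(y),\qquad e^{\Phi(y)}\big(1+u(\Phi(y))\big)=e^y\big(1+r_1^\sharp(y)\big).$$

By (5.3) these pairs form a slow sequence, so they are profiles for large $J$. With $s(\tau)=\Phi(\sigma(\tau))$, the three functions of Lemma 3.2 are exactly $W$, $K$ and $T$. The profiles are therefore balanced. By Lemma 4.1 their densities are positive for large $J$. □

**6. Passage to a probability distribution.**

PROOF OF THEOREM 2.1. Take the profile of Proposition 5.1, with density $f=f_0+f_*>0$. Choose $0<t_1<t_2$ such that $u$ and $w$ vanish unless $t_1<q_0(\alpha)<t_2$, and such that $f_*$ vanishes for $|x|\ge t_2$. Then $R=R_0$ for $|t|\notin(t_1,t_2)$. We shall change only the radial part $f_0$.

*Step 1: truncation.* For a function $m\ge0$ on $(0,\infty)$ let
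$$f_m(x)=\frac1\pi\int_{|x|}^\infty\frac{m(\rho)\,d\rho}{\sqrt{\rho^2-|x|^2}} .$$
The line integrals of $f_m$ are $\int_{|t|}^\infty m(\rho)\,d\rho$. Hence, for $t>0$,
$$R_m(t):=\int(\langle x,e_\theta\rangle-t)_+f_m(x)\,dx=\frac12\int(\rho-t)_+^2\,m(\rho)\,d\rho.\tag{6.1}$$
The function $f_0$ corresponds to a multiple $m_0$ of $\rho^{-7/2}$.

There is a smooth function $\omega_+\ge0$ on $[0,\infty)$ with compact support, equal to one on $[0,1]$, such that
$$\int\rho^j\,m_0(\rho)\,(\omega_+(\rho)-1)\,d\rho=0,\qquad j=0,1,2 .$$
Indeed, these three moments of $m_0$ converge at infinity. A distant cutoff changes them arbitrarily little, and a small combination of three bump functions in $(1,2)$ restores them.

Let $\omega_-\ge0$ be smooth, zero on $[0,\frac12]$ and one on $[1,\infty)$. For $a<t_1$ and $b>2t_2$ put
$$m(\rho)=m_0(\rho)\,\omega_-(\rho/a)\,\omega_+(\rho/b).$$
Then $f_m$ has compact support, and the substitution $\rho^2=|x|^2+v^2$ shows that it is smooth. By (6.1), $R_m=R_0$ on $[a,b]$.

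*Step 2: positivity.* Let $\tilde f=f_m+f_*$. For $|x|\ge t_2$ we have $\tilde f=f_m\ge0$. For $a\le|x|\le t_2$ we have $|\tilde f-f|\le Cb^{-7/2}$, with $C$ independent of $a$. Since $\inf_{0<|x|\le t_2}f>0$, the function $\tilde f$ is positive there when $b$ is large. For $|x|\le a$,
$$f_m(x)\ge\frac1\pi\int_a^{2a}\frac{m_0(\rho)}\rho\,d\rho,$$
which exceeds $\sup|f_*|$ when $a$ is small.

Fix such $a$ and $b$. Put $M=\int\tilde f$ and $d\mu=M^{-1}\tilde f\,dx$. In view of Lemma 3.1, $\mu$ has property (i).

*Step 3: the regions.* For $t>0$, the convex function
$$\widetilde R(\theta,t)=\int(\langle x,e_\theta\rangle-t)_+\tilde f(x)\,dx=R_m+R-R_0$$
equals $R$ on $[a,b]$ and equals $R_m$ outside $(t_1,t_2)$. By (1.1), for $0<\alpha\le M/2$,
$$\alpha\,h_{D_{\alpha/M}(\mu)}(e_\theta)=\min_{t\ge0}\{\alpha t+\widetilde R(\theta,t)\}.$$

If $t_1<q_0(\alpha)<t_2$, the minimum is attained at $t=q(\alpha,\theta)\in(t_1,t_2)$ and equals $H(\alpha,\theta)$. The region is then a centered ellipse of shape $w(s)$.

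For the other values of $\alpha$, the slopes of $\widetilde R$ at $t_1$ and $t_2$ show that the minimum is attained outside $(t_1,t_2)$. It does not depend on $\theta$, and the region is a centered disc. Consequently $D_0(\mu)$ is a disc as well.

Finally, $\mu$ is symmetric, so (1.1) gives $(1-\beta)D_{1-\beta}(\mu)=\beta D_\beta(\mu)$ for $0<\beta<1$. This proves (ii) and (iii) with $\alpha(\tau)=e^{3s(\tau)}/M$. □

**7. Ellipsoids that do not turn.** In Theorem 2.1 the shape runs through a closed curve. We now show that the curve of shapes cannot be a simple arc. Only the second moment is used. For a different characterization of ellipsoids through moments of the Radon transform, see Boman (2021).

THEOREM 7.1. *Let $\mu$ be a distribution on $\mathbb R^d$, $d\ge2$, with finite second moments. Suppose that $D_\alpha(\mu)$ is an ellipsoid for every $\alpha\in(0,1)$.*

(i) *Let $d=2$, and let $\Gamma\subset\mathbb C$ be the closure of the set of shapes. If $\Gamma$ has empty interior and connected complement, it is a single point. In particular, if $\mu$ has bounded support, then $\Gamma$ is a point or separates the plane.*

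(ii) *If the ellipsoids have common directions of principal axes, they are homothetic. If they are also concentric, $\mu$ is elliptical.*

PROOF. Write $\alpha h_{D_\alpha}(p)=\langle c(\alpha),p\rangle+S(\alpha,p)$, where $S^2$ is a positive definite quadratic form in $p$. By (1.1), $c$ and $S$ are locally Lipschitz in $\alpha$. Almost everywhere,
$$\langle c',p\rangle=\tfrac12(q_p-q_{-p}),\qquad\partial_\alpha S=\tfrac12(q_p+q_{-p}).$$
Therefore
$$\int_0^1(\partial_\alpha S)^2\,d\alpha=\int\langle p,x\rangle^2\,d\mu-\int_0^1\langle c',p\rangle^2\,d\alpha\tag{7.1}$$
is a quadratic form in $p$.

(i) Here $S(\alpha,e_\theta)=\kappa|1+wz|$, with $z=e^{2i\theta}$ and with $\kappa$ and $w$ locally Lipschitz in $\alpha$. Use the expansion (3.3) for $k=1$, with derivatives taken in $\alpha$. For $l\ge2$ only the term $a=2$ contributes to the coefficient of $z^l$, which is
$$\tfrac14\kappa^2(1-|w|^2)(w')^2(-w)^{l-2}.$$
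By (7.1) this coefficient is integrable and has integral zero. Thus
$$\int_0^1\kappa^2(1-|w|^2)(w')^2F(w)\,d\alpha=0\tag{7.2}$$
for every complex polynomial $F$.

Lavrentiev's theorem says that the polynomials are dense in $C(\Gamma)$ when the compact set $\Gamma$ has empty interior and connected complement [Gamelin (1969), Chapter II]. So (7.2) holds for all bounded Borel functions $F$.

Consider pairs $(\alpha,\beta)$ with $w(\alpha)=w(\beta)$ at which $w'(\alpha)$ and $w'(\beta)$ exist and are linearly independent over $\mathbb R$. Each is an isolated solution of $w(\alpha)=w(\beta)$, so there are at most countably many.

Suppose that $w$ is not constant. Then there are a compact set $C\subset(0,1)$ of positive measure, containing no coordinate of such a pair, and a number $\omega\in\mathbb C$ with $\operatorname{Re}(\omega(w')^2)>0$ on $C$. Whenever $w(\beta)\in w(C)$ and $w'(\beta)$ exists, this derivative is a real multiple of some $w'(\alpha)$, $\alpha\in C$. Hence $\operatorname{Re}(\omega w'(\beta)^2)\ge0$. Taking $F=\omega\mathbf 1_{w(C)}$ contradicts (7.2).

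If $\mu$ has bounded support, the ellipses converge to an ellipse as $\alpha\to0$. Also $w(1-\alpha)=w(\alpha)$ by (1.1). So $\Gamma$ is a locally Lipschitz curve together with at most one more point, and it has empty interior.

(ii) Take the common axes as coordinate axes. By (1.1), the regions of a marginal distribution are the projections of the regions of $\mu$. For every bivariate coordinate marginal the shapes are real, so (i) applies. All ratios of semiaxes are therefore constant.

If the ellipsoids are also concentric, an affine map turns them into centered balls. By (1.1), the projections on all unit vectors then have the same law, and the image of $\mu$ is spherical. □

EXAMPLE 7.1. The moment assumption is sharp for every $d\ge2$. For small $\varepsilon>0$ consider the convex body
$$Z=\{x_0^2+(1+\varepsilon x_0^2)x_1^2+x_2^2+\dots+x_d^2\le1\}\subset\mathbb R^{d+1}.$$
As $\varepsilon\to0$, $h_Z\to1$ in $C^\infty(S^d)$. The cosine transform is a topological automorphism of the space of even smooth functions on the sphere [see Goodey and Weil (1993)]. So $h_Z(v)=\int_{S^d}|\langle v,y\rangle|\rho(y)\,dy$ with a smooth $\rho>0$ that shares the symmetries of $Z$.

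The measure $|y_0|\rho(y)\,dy$ has mass $h_Z(1,0,\dots,0)=1$. Let $\mu$ be its image under $y\mapsto(y_1,\dots,y_d)/y_0$. Then $\mu$ is symmetric. It has all moments of order $r<2$, because $|y_0|^{1-r}$ is integrable. Furthermore
$$\int(v_0+\langle p,x\rangle)_+\,d\mu=\tfrac12\big(v_0+h_Z(v_0,p)\big).$$
By (1.1), $2\alpha D_\alpha(\mu)$ is the section of $Z$ at $x_0=2\alpha-1$. These sections are concentric ellipsoids with common axes, and they are not homothetic.

**8. Comparison with quantile regions.** The quantile regions, or halfspace depth regions, of $\mu$ are
$$T_\beta(\mu)=\bigcap_{|p|=1}\{x:\langle p,x\rangle\le q_p(\beta)\},\qquad0<\beta\le\tfrac12 .$$
In the next theorem nothing is assumed about the form of the regions.

THEOREM 8.1. *Let $\mu$ have a finite mean and a density that is positive on an open convex subset of $\mathbb R^d$, $d\ge2$, and zero elsewhere. Suppose that each $D_\alpha(\mu)$, $0<\alpha<1$, equals some $T_\beta(\mu)$. Then all centered univariate projections of $\mu$ have the same law up to scale. If $\mu$ has finite second moments, it is elliptical.*

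PROOF. Let the mean be zero, and write $D_\alpha=T_{\phi(\alpha)}$. For unit $p$, the quantile $q_p(\beta)$ is continuous in $(p,\beta)$ and strictly decreasing in $\beta$. It satisfies $q_{-p}(\beta)=-q_p(1-\beta)$.

*Step 1: an averaging equation.* Let $x=\int y\,g(y)\,d\mu(y)$ be a boundary point of $D_\alpha$ with outer unit normal $p$. Then $\alpha g$ is almost everywhere the indicator of $\{y:\langle p,y\rangle>q_p(\alpha)\}$, and this determines $p$.

The point $x$ also lies on the boundary of $T_{\phi(\alpha)}$. By continuity and compactness, one of the inequalities defining that set is an equality at $x$. Its direction is an outer normal at $x$, and so equals $p$. [This use of smooth contours is as in Kong and Zuo (2010).] Thus
$$q_p(\phi(\alpha))=\frac1\alpha\int_0^\alpha q_p(\beta)\,d\beta\qquad\text{for all unit }p.$$

It follows that $\phi$ is continuous and strictly increasing, with $\phi(\alpha)<\alpha$. Letting $\alpha\to1$ for both $p$ and $-p$ gives $\phi(1-)=\frac12$ and $q_p(\frac12)=0$. Let $\lambda:(0,\frac12]\to(0,1]$ be the inverse of $\phi$. Every linear combination $y$ of constants and functions $q_p$ satisfies
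$$y(\beta)=\frac1{\lambda(\beta)}\int_0^{\lambda(\beta)}y,\qquad y(1-\beta)=\frac1{\lambda(\beta)}\int_{1-\lambda(\beta)}^1y,\qquad0<\beta\le\tfrac12.\tag{8.1}$$

*Step 2: a maximum principle.* Fix two directions $p,p'$. For small $\varepsilon>0$ choose
$$z_\varepsilon=a_\varepsilon q_p+b_\varepsilon q_{p'},\qquad a_\varepsilon^2+b_\varepsilon^2=1,$$
with the same average $c_\varepsilon$ over $(0,\varepsilon)$ and over $(1-\varepsilon,1)$. Put $y=z_\varepsilon-c_\varepsilon$ and $M=\max_{[\varepsilon,1-\varepsilon]}|y|$.

If $\varepsilon\le\beta\le\phi(1-\varepsilon)$, then $\varepsilon<\lambda(\beta)\le1-\varepsilon$, and (8.1) gives
$$\max\{|y(\beta)|,|y(1-\beta)|\}\le(1-\varepsilon)M .$$
So $M$ is attained at some $\beta_\varepsilon$ between $\phi(1-\varepsilon)$ and $1-\phi(1-\varepsilon)$; this is trivial if $M=0$. After a change of sign, $z_\varepsilon\le z_\varepsilon(\beta_\varepsilon)$ on $[\varepsilon,1-\varepsilon]$.

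Let $\varepsilon\to0$ along a sequence for which $(a_\varepsilon,b_\varepsilon)\to(a,b)$. Since $\beta_\varepsilon\to\frac12$, the function $z=aq_p+bq_{p'}$ satisfies $z\le z(\frac12)=0$. It also has integral zero, so it vanishes. Hence $q_{p'}$ is a positive multiple of $q_p$, which is the first assertion.

If the covariance matrix $\Sigma$ exists, the scale of $\langle p,X\rangle$ is proportional to $\langle p,\Sigma p\rangle^{1/2}$. Then $\Sigma^{-1/2}X$ is spherical. This last step is classical; see Eaton (1981). □

EXAMPLE 8.1. Let $X$ have independent, identically distributed symmetric $r$-stable coordinates, $1<r<2$. Then $\langle p,X\rangle$ has the law of $\|p\|_rX_1$. The zonoid regions with $0<\alpha<1$ and the quantile regions with $0<\beta<\frac12$ both run through all positive multiples of the unit ball of $\ell_{r/(r-1)}^d$. The density is positive and all moments of order less than $r$ are finite, but $X$ is not elliptical. So no moment of order less than two suffices for the last assertion of Theorem 8.1.
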